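# On the sharp smoothness exponent in Moreau-Yosida approximation of a max function without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex function, Moreau-Yosida approximation, piecewise smooth, constraint qualification, lower bound.

WE study the problem

$$\min f(x),\qquad f(x)=\max\{f_i(x): i\in J\},\tag{1}$$

in which $J$ is finite, each $f_i:\mathbb R^n\to\mathbb R$ is convex and of class $C^k$, and $k\ge2$ is an integer. Fix $\lambda>0$ and put

$$F_\lambda(x)=\min_{y\in\mathbb R^n}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad G_\lambda(x)=\nabla F_\lambda(x)=\frac1\lambda\,(x-p_\lambda(x)),\tag{2}$$

where $p_\lambda(x)$ attains the minimum. Norms are Euclidean norms or the induced operator norms. Both $p_\lambda$ and $\lambda G_\lambda$ are nonexpansive [2], so $\nabla G_\lambda$ exists almost everywhere and has norm at most $1/\lambda$.

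Answering a question of Qi, Sun and Han [1] proved that $G_\lambda$ is piecewise smooth near $x$ under the constant rank constraint qualification (CRCQ). This requires every subfamily of the vectors $(\nabla f_i(z),1)$, with $i$ active at $p_\lambda(x)$, to have constant rank for $z$ near $p_\lambda(x)$. Linear independence of these vectors (LICQ) is a special case. Mifflin, Qi and Sun [3] treated piecewise $C^2$ convex functions, and Meng and Zhao [4] added constraints, in both cases under a qualification. For polynomial data, $G_\lambda$ is semismooth by ref. [5]. For general $C^k$ data, the second-order theory of ref. [6] gives directional differentiability of $G_\lambda$, but we know of no quantitative regularity result for $\nabla G_\lambda$.

How much of the theorem of Sun and Han survives when CRCQ is dropped? We measure this by the total boundary area of the smooth pieces needed to approximate $G_\lambda$ within $\varepsilon$ on a cube. Up to logarithmic factors, the worst case is $\varepsilon^{-1/(k-1)}$, for every $n\ge1$ and $|J|\ge2$. Theorem 1 attains this exponent with two functions that violate LICQ at only one point. Theorem 2 shows that no degeneracy is worse. Theorem 3 deduces that the critical fractional Sobolev order of $\nabla G_\lambda$ in $L^1$ is

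$$s_k=\frac{k-2}{k-1},$$

whereas CRCQ gives order 1 when $k\ge3$. For $k=2$, the setting of ref. [1], no positive order survives. We do not determine the exact logarithmic factors, or whether the order $s_k$ itself is always attained.

Oscillating examples, and the use of Taylor polynomials together with semialgebraic geometry, are familiar from Yomdin's quantitative Sard theory [7]. A direct use of that method would give the exponent $2/k$ in place of $1/(k-1)$, because a perturbation of size $\delta$ in degenerate data can move $p_\lambda$ by $\sqrt\delta$. The main new step, Lemma 2, avoids this square root away from an algebraic hypersurface.

All cubes below are closed and parallel to the axes, and $d_Q$ denotes the side of $Q$.

**Piecewise smooth approximation.** An *$(\varepsilon,C)$-approximation* of $G_\lambda$ on a cube $\Omega$ consists of finitely many cubes $Q$ with disjoint interiors and union $\Omega$, together with $C^2$ maps $G^Q:Q\to\mathbb R^n$ such that

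$$\sup_Q\|G_\lambda-G^Q\|\le C\varepsilon,\qquad \sup_Q\|\nabla^2G^Q\|\le C/d_Q.\tag{3}$$

Its *area* is $\sum_Q d_Q^{\,n-1}$. For $n=1$ this is the number of pieces.

**Remark 1.** Without the second condition in eq. (3), mollification would produce a single piece. Every Lipschitz map has approximations of area $O(1/\varepsilon)$, given by constants on cubes of side about $\varepsilon$. If it is also $C^2$ up to each side of one smooth hypersurface, a Whitney decomposition gives area $O(\log(1/\varepsilon))$.

Write $p=p_\lambda$ and

$$\varphi_i=\lambda f_i+\tfrac12\|\cdot\|^2,\qquad \varphi=\max_i\varphi_i,\qquad \psi(x)=\max_z\{\langle x,z\rangle-\varphi(z)\}.$$

Then $\nabla\psi=p$. For a probability vector $\alpha$ let $\varphi_\alpha=\sum_i\alpha_i\varphi_i$. We have $z=p(x)$ if and only if there is a probability vector $\alpha$, called a *multiplier*, with

$$\nabla\varphi_\alpha(z)=x,\qquad \varphi_i(z)=\varphi(z)\ \text{ whenever }\alpha_i>0.\tag{4}$$

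Finally, put $\Delta_h^2G(x)=G(x+h)-2G(x)+G(x-h)$.

**Theorem 1.** *Let $n\ge1$, $k\ge2$ and $\lambda>0$. There are strongly convex functions $f_1,f_2\in C^k(\mathbb R^n)$, satisfying LICQ at every point except $0$, such that the following holds for $f=\max\{f_1,f_2\}$ and every cube $\Omega$ with $0$ in its interior.*

(a) *There is $c>0$ such that, for all $h$ with $t=\|h\|>0$ sufficiently small,*

$$\operatorname{vol}\Big\{x\in\Omega:\|\Delta^2_hG_\lambda(x)\|\ge\frac t{8\lambda}\Big\}\ge c\,t^{s_k}\Big(\log\frac1t\Big)^{-n-2}.\tag{5}$$

(b) *For each $C$ there is $c>0$ such that, for all sufficiently small $\varepsilon$, every $(\varepsilon,C)$-approximation of $G_\lambda$ on $\Omega$ has area at least $c\,\varepsilon^{-1/(k-1)}(\log\frac1\varepsilon)^{-n-2}$.*

*Proof.* For $r>0$ let

$$\omega(r)=\Big(\frac r{1+r}\Big)^{2k+1}e^{-k/r},\qquad u(r)=\mu\,\omega(r)\sin(e^{1/r}),$$

and let $u(0)=0$. For $j\le k$ and $0<r=\|z\|\le1$, the derivatives of order $j$ of $u(\|z\|)$ are $O(r^{2k+1-2j}e^{-(k-j)/r})$. They tend to $0$ with $r$, so $u(\|z\|)$ is of class $C^k$. Its Hessian is bounded on $\mathbb R^n$, and we choose $\mu>0$ so that the bound is at most $1/2$. Define

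$$\lambda f_1(z)=\tfrac12\|z\|^2,\qquad \lambda f_2(z)=\tfrac12\|z\|^2+u(\|z\|).$$

Both functions are strongly convex. They agree only at $0$ and on the spheres of radii $\rho_j=1/\log(\pi j)$, $j\ge1$. The numbers $w_j=|u'(\rho_j)|$ are positive, so LICQ holds except at $0$. As $j\to\infty$,

$$w_j\asymp j^{-(k-1)}(\log j)^{-(2k-1)},\qquad \rho_j-\rho_{j+1}\asymp j^{-1}(\log j)^{-2}.\tag{6}$$

In particular $w_j\le\rho_j-\rho_{j+1}$ for large $j$.

Let $j$ be large and odd. Then $u'(\rho_j)=w_j$, and $u\le0$ on $[\rho_{j+1},\rho_j]$. By eq. (4), $p(y)=y/2$ when $2\rho_{j+1}\le\|y\|\le2\rho_j$, and $p(y)=\rho_jy/\|y\|$ when $2\rho_j\le\|y\|\le2\rho_j+w_j$. Thus

$$p(y)=\frac y2-\frac12\big(\|y\|-2\rho_j\big)_+\frac y{\|y\|}\qquad\text{if }\ \big|\|y\|-2\rho_j\big|\le w_j.\tag{7}$$

Suppose that $2t\le w_j$, and consider

$$E_j=\{x:\ 2\rho_j-t/4\le\|x\|\le2\rho_j,\ \ \langle x,h\rangle\ge t\|x\|/2\}.$$

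For $x\in E_j$, eq. (7) applies at $x$ and $x\pm h$. Moreover $\|x+h\|\ge2\rho_j+t/4$, and $\|x-h\|\le\|x\|$ because $t\le\|x\|$. The nonlinear term in eq. (7) therefore vanishes at $x$ and $x-h$, and has norm at least $t/8$ at $x+h$. Hence $\|\Delta_h^2G_\lambda(x)\|\ge t/(8\lambda)$.

Let $N=c_1t^{-1/(k-1)}(\log\frac1t)^{-3}$. Since $3(k-1)\ge2k-1$, eq. (6) gives $2t\le w_j$ for all $j\in[N/2,N]$, provided $c_1$ and then $t$ are small enough. For the odd $j$ in this range, the sets $E_j$ are disjoint and lie in $\Omega$. Each has volume at least a constant times $t\rho_j^{n-1}\asymp t(\log\frac1t)^{1-n}$. Summing proves (a).

For (b), fix $M>40\lambda C$ and take $\|h\|=t=M\varepsilon$. If $x\in Q$, $\operatorname{dist}(x,\partial Q)>t$ and $d_Q\ge Mt$, then eq. (3) gives

$$\|\Delta_h^2G_\lambda(x)\|\le4C\varepsilon+Ct^2/d_Q\le5Ct/M<t/(8\lambda).$$

So the set in eq. (5) meets each $Q$ in volume at most $(2n+M)\,t\,d_Q^{\,n-1}$. Now (b) follows from (a). ∎

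**Remark 2.** Curved pieces do not help. Suppose an approximating map is within $C\varepsilon$ of $G_\lambda$ and is $C^2$ off a closed set $\Sigma\supseteq\partial\Omega$, with second derivative at most $C/\operatorname{dist}(\cdot,\Sigma)$. The last argument shows that an $O(\varepsilon)$-neighborhood of $\Sigma$ has volume at least $c\,\varepsilon^{s_k}(\log\frac1\varepsilon)^{-n-2}$.

We turn to the matching upper bound. A semialgebraic set has *complexity* at most $N$ if it is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$. The complexity of a function is that of its graph. We use three standard facts. None of the bounds in them depends on the real coefficients of the polynomials.

(S1) An object defined by a fixed first-order formula from objects of bounded complexity has bounded complexity. A semialgebraic set of bounded complexity with empty interior lies in the zero set of a nonzero polynomial of bounded degree [8].

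(S2) The boundary of a semialgebraic set has empty interior. A semialgebraic function on $\mathbb R^n$ is $C^3$ off a closed semialgebraic set with empty interior [8].

(S3) Let $Z\subset\mathbb R^n$ be the zero set of a nonzero polynomial of degree at most $\delta$, and let $0<t\le\sigma$. The points of a ball of radius $\sigma$ within distance $t$ of $Z$ have volume at most $C(n,\delta)\,t\sigma^{n-1}$ (ref. [9]; see also ref. [10], Theorem 1.1).

Derivative estimates of the following type are known in semialgebraic geometry; compare ref. [11]. We prove the uniform version that we need.

**Lemma 1.** *Let $u:\mathbb R^n\to[0,\infty)$ be semialgebraic of complexity at most $N$, and let $d>0$. There is a nonzero polynomial with zero set $Z$ such that, on every open ball of radius at least $d$ disjoint from $Z$, the function $u$ is $C^2$, is either identically zero or everywhere positive, and satisfies*

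$$\|\nabla u\|\le Cu/d,\qquad \|\nabla^2u\|\le Cu/d^2.\tag{8}$$

*The constant $C$ and the degree of the polynomial are bounded in terms of $n$ and $N$.*

*Proof.* First let $g$ be a positive $C^1$ semialgebraic function of bounded complexity on $[0,1]$. We claim that $|(\log g)'|>C_1$ cannot hold throughout the interval, where $C_1$ depends only on the complexity.

By (S1), $g$ satisfies a nontrivial identity $\sum_{j=0}^\delta b_j(\tau)g(\tau)^j=0$, with $\delta$ bounded and $\deg b_j\le\delta$. Choose a subinterval $T$ of length $c=c(\delta)>0$ at distance at least $c$ from all complex roots of the nonzero $b_j$. On $T$, each nonzero $|b_j|$ varies by a factor of at most $2^\delta$. At each $\tau\in T$, the largest term of the identity is, in absolute value, at most $\delta$ times some other term. Fixing $\tau_0\in T$, we obtain indices $j\ne j'$, depending on $\tau$, with

$$\Big|(j-j')\log g(\tau)-\log\frac{|b_{j'}(\tau_0)|}{|b_j(\tau_0)|}\Big|\le\log\delta+2\delta\log2 .$$

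Thus the interval $\log g(T)$ is covered by boundedly many intervals of bounded length. The claim follows from the mean value theorem.

Now let $U$ be the open set of points near which $u$ is $C^2$ and either zero or positive. Take $C_1$ large enough for all restrictions of $u$ to segments. By (S1) and (S2), we can choose $Z$ to contain the complement of $U$ and the boundaries of the sets

$$V_i=\{|\partial_i\log u|>C_1/d\},\qquad V_{ij}=\{|\partial_i\partial_j\log u|>2C_1/d^2\},$$

taken within $U\cap\{u>0\}$.

Let $B$ be a ball as in the statement. By connectedness, $u\equiv0$ or $u>0$ on $B$. In the second case $B$ is contained in, or disjoint from, each of the sets above. The claim, applied to a segment of length $d$, excludes $B\subseteq V_i$. Hence $|\partial_i\log u|\le C_1/d$ on $B$. If $B\subseteq V_{ij}$, then $\partial_i\log u$ would change by more than $2C_1/d$ along such a segment in the $j$th direction, which is impossible. This proves eq. (8). ∎

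Fix a cube $\Omega$. From now on, constants depend only on $n$, $|J|$, $k$, $\lambda$, the side of $\Omega$, and a bound for the derivatives of orders $2,\dots,k$ of the $f_i$ within distance 1 of $p(\Omega)$.

**Lemma 2.** *Let $k\ge3$. There are constants $r_*>0$ and $C$ with the following property. For each cube $Q_0\subseteq\Omega$ of side $r\le r_*$ and each $d\in(0,r]$, there is a nonzero polynomial, of degree bounded in terms of $n,|J|,k$, with zero set $Z$ such that the following holds. If a cube $Q\subseteq Q_0$ has side $d$ and its center is at distance at least $2\sqrt n\,d$ from $Z$, then some $C^2$ map $\tilde p$ on $Q$ satisfies*

$$\sup_Q\|p-\tilde p\|\le\frac{Cr^k}d,\qquad \int_Q\|\nabla p-\nabla\tilde p\|\le Cr^kd^{\,n-2},\qquad \sup_Q\|\nabla^2\tilde p\|\le\frac Cd.\tag{9}$$

*Proof.* Put $\eta=r^k/d^2$. Let $x_0$ be the center of $Q_0$, let $z_0=p(x_0)$, and let $D$ be the closed ball of radius $10\sqrt n\,r$ about $z_0$. Let $P_i$ be the Taylor polynomial of $\varphi_i$ of degree $k-1$ at $z_0$. On $D$,

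$$\|\nabla^j(\varphi_i-P_i)\|\le Cr^{k-j}\le C\eta d^{\,2-j},\qquad j=0,1,2.\tag{10}$$

For small $r_*\le1$, the Hessians of all $\varphi_i$ and $P_i$ lie between $\frac12I$ and $LI$ on $D$, with $L$ a constant. For nonempty $K\subseteq J$ define

$$M_K=\max_{i\in K}P_i,\qquad \chi_K(y)=\max_{z\in D}\{\langle y,z\rangle-M_K(z)\},\qquad q_K=\nabla\chi_K.$$

The point $q_K(y)$ is the unique maximizer, and $q_K$ is 2-Lipschitz.

Apply Lemma 1, for all $K$, to the nonnegative functions

$$\gamma_{K,i}=(M_K-P_i)\circ q_K\ \ (i\in K),\qquad \chi_K-\chi_J,\qquad 2+\partial_j\partial_l\chi_K\ \ (1\le j,l\le n).$$

The last functions are set to zero where they are undefined. Let $Z$ contain all the resulting zero sets and all points near which some $\chi_K$ is not $C^3$. By (S1) and (S2), its degree can be bounded in terms of $n,|J|,k$.

Let $B$ and $B'$ be the open balls concentric with $Q$ of radii $2\sqrt n\,d$ and $\sqrt n\,d$. Then $B$ misses $Z$. On $B$, every $q_K$ is $C^2$ and $\|\nabla^2q_K\|\le C/d$. We take $\tilde p=q_J$.

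Fix $x\in B'$ and put $z=p(x)$, so that $\|z-z_0\|\le2\sqrt n\,r$. Choose a multiplier $\alpha$ in eq. (4) and let $K$ be its support. The function $\max_{i\in K}\varphi_i$ lies between $\varphi_\alpha$ and $\varphi$. Subtracting either of the latter from $\langle x,\cdot\rangle$ gives a function with maximum $\psi(x)$, attained at $z\in D$. Hence $\chi_K(x)$ and $\chi_J(x)$ are both within $C\eta d^2$ of $\psi(x)$. Applying eq. (8) to $\chi_K-\chi_J$ gives

$$\|q_K(x)-\tilde p(x)\|\le C\eta d,\qquad \|\nabla q_K(x)-\nabla\tilde p(x)\|\le C\eta.\tag{11}$$

It remains to compare $p$ with $q:=q_K$. Write $\zeta=q(x)$, $\xi=z-\zeta$ and $A=\nabla q$. The matrix $A$ is symmetric and positive semidefinite.

*Step 1: a first estimate.* For a probability vector $\beta$ on $K$, put $P_\beta=\sum\beta_iP_i$ and $\gamma_\beta=\sum\beta_i\gamma_{K,i}$. Then

$$\gamma_\beta(y)=\langle y,q(y)\rangle-\chi_K(y)-P_\beta(q(y)).$$

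Differentiating on $B$, with $g_\beta(y)=y-\nabla P_\beta(q(y))$, we obtain

$$\nabla\gamma_\beta=Ag_\beta,\qquad \nabla^2\gamma_\beta=A-A\,\nabla^2P_\beta(q)\,A+\sum_{l=1}^n(g_\beta)_l\,\nabla^2(q)_l,\tag{12}$$

where $(\cdot)_l$ denotes the $l$th component.

Strong convexity and eq. (4) give $\varphi_\alpha(\zeta)-\langle x,\zeta\rangle\ge-\psi(x)+\frac12\|\xi\|^2$. With eq. (10), this yields

$$\gamma_\alpha(x)+\tfrac12\|\xi\|^2\le\psi(x)-\chi_K(x)+Cr^k\le Cr^k=C\eta d^2.\tag{13}$$

We apply eq. (8) to each $\gamma_{K,i}$ and sum with weights $\alpha_i$ to get

$$\|\nabla\gamma_\alpha(x)\|\le C\eta d,\qquad \|\nabla^2\gamma_\alpha(x)\|\le C\eta.\tag{14}$$

Also, for $y\in B$ we have $\|q(y)-z_0\|\le8\sqrt n\,r+Cr^{k/2}$. Since $k\ge3$, the set $q(B)$ lies in the interior of $D$ if $r_*$ is small.

*Step 2: the kernel of $A$.* Let $S=\{i\in K:\gamma_{K,i}\equiv0\text{ on }B\}$. The other $\gamma_{K,i}$ are positive on $B$, so optimality of $q(y)$ gives

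$$y\in\operatorname{conv}\{\nabla P_i(q(y)):i\in S\}\qquad(y\in B).\tag{15}$$

For fixed $y$, let $\beta$ be the corresponding weights. Then $\gamma_\beta\equiv0$ and $g_\beta(y)=0$. By eq. (12), $A=A\nabla^2P_\beta(q) A\preceq LA^2$ at $y$. Every nonzero eigenvalue of $A(y)$ is therefore at least $1/L$. By continuity, $A$ has constant rank on $B$.

The fiber $Y=\{y\in B:q(y)=\zeta\}$ is convex, because optimality of $\zeta$ is a system of linear inequalities in $y$. By the constant rank theorem, $Y$ is also a submanifold with tangent space $\ker A(x)$ at $x$. It is thus contained in $B\cap(x+\ker A(x))$, and is relatively open and closed there. So it equals this set.

From here on $A$ means $A(x)$, and $\Pi$ is the orthogonal projection onto $\ker A$. If $\Pi v\ne0$, then $y=x+d\,\Pi v/\|\Pi v\|$ belongs to $Y$. Using eq. (15) at both $x$ and $y$, we obtain

$$d\,\|\Pi v\|\le\max_{i,j\in S}\langle\nabla P_i(\zeta)-\nabla P_j(\zeta),v\rangle\qquad\text{for all }v\in\mathbb R^n.\tag{16}$$

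*Step 3: removal of the square root.* For $i,j\in S$ we have $P_i(\zeta)=P_j(\zeta)$ and $\varphi_i(z)=\varphi_j(z)$. Taylor's formula and eqs. (10) and (13) give

$$|\langle\nabla P_i(\zeta)-\nabla P_j(\zeta),\xi\rangle|\le C\eta d^2.$$

Hence $\|\Pi\xi\|\le C\eta d$ by eq. (16).

Put $g=\nabla\varphi_\alpha(z)-\nabla\varphi_\alpha(\zeta)$. Then $\|g\|\le L\|\xi\|$ and $\|g-g_\alpha(x)\|\le C\eta d$. By eqs. (12) and (14) and the eigenvalue bound, $\|(I-\Pi)g\|\le C\eta d$. Consequently

$$\|\xi\|^2\le\langle g,\xi\rangle=\langle(I-\Pi)g,\xi\rangle+\langle g,\Pi\xi\rangle\le C\eta d\,\|\xi\|.$$

Thus

$$\|\xi\|\le C\eta d,\qquad \|g_\alpha(x)\|\le C\eta d.\tag{17}$$

Together with eq. (11), this proves $\|p-\tilde p\|\le C\eta d$ on all of $B'$.

Let $H=\nabla^2\varphi_\alpha(z)$. The third derivatives of the $\varphi_i$ are bounded, so eqs. (10) and (17) give $\|H-\nabla^2P_\alpha(\zeta)\|\le C\eta$. Now eqs. (12), (14) and (17) imply

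$$\|A-AHA\|\le C\eta.\tag{18}$$

*Step 4: a one-sided bound for $\nabla p$.* Suppose $p$ is differentiable at $x$. Let $e$ be a unit vector, $v=\nabla p(x)e$ and $z_\tau=p(x+\tau e)$. Then $\|v\|\le1$. Since $\nabla\psi=p$,

$$\psi(x+\tau e)=\psi(x)+\tau\langle e,z\rangle+\tfrac12\tau^2\langle e,v\rangle+o(\tau^2).$$

We also have $\psi(x+\tau e)=\langle x+\tau e,z_\tau\rangle-\varphi(z_\tau)$. This gives the first of the following expansions, and Taylor's formula with eq. (4) gives the second:

$$\varphi(z_\tau)-\varphi(z)-\langle x,z_\tau-z\rangle=\tfrac12\tau^2\langle e,v\rangle+o(\tau^2),$$

$$\varphi_\alpha(z_\tau)-\varphi(z)-\langle x,z_\tau-z\rangle=\tfrac12\tau^2\langle Hv,v\rangle+o(\tau^2).$$

Their difference is $\sum_{i\in K}\alpha_i(\varphi-\varphi_i)(z_\tau)$, a sum of nonnegative terms. Therefore $\langle Hv,v\rangle\le\langle e,v\rangle$, and $(\varphi_i-\varphi_j)(z_\tau)=O(\tau^2)$ for $i,j\in K$. The latter implies $\langle\nabla\varphi_i(z)-\nabla\varphi_j(z),v\rangle=0$.

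By eqs. (10) and (17), the right side of eq. (16) is then at most $C\eta d$. So $\|\Pi v\|\le C\eta$. Write $(I-\Pi)v=Aw$ with $\|w\|\le L$. Using eq. (18) and then $\langle A(e-w),e-w\rangle\ge0$, we find

$$\begin{aligned}\langle e,v\rangle&\le2\langle e,v\rangle-\langle Hv,v\rangle\le2\langle e,Aw\rangle-\langle HAw,Aw\rangle+C\eta\\&\le2\langle e,Aw\rangle-\langle Aw,w\rangle+C\eta\le\langle Ae,e\rangle+C\eta.\end{aligned}$$

In view of eq. (11), there is a constant $C_2$ such that the symmetric matrix $W=\nabla\tilde p-\nabla p+C_2\eta I$ is positive semidefinite almost everywhere in $B'$.

*Step 5: integration.* Choose a smooth $\theta$ with compact support in $B'$ such that $0\le\theta\le1$, $\theta=1$ on $Q$, and $\|\nabla\theta\|\le C/d$. Then

$$\int_Q\|W\|\le\int\theta\operatorname{tr}W=-\int\langle\nabla\theta,\tilde p-p\rangle+nC_2\eta\int\theta\le C\eta d^n.$$

This gives the remaining estimate in eq. (9). ∎

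**Theorem 2.** *Let $f_i$, $i\in J$, be convex functions of class $C^k$, $k\ge2$, and let $\Omega$ be a cube. No constraint qualification is assumed. There are constants $C$, $\varepsilon_0>0$ and $a=a(n,|J|,k)$ such that, for every $0<\varepsilon<\varepsilon_0$, the map $G_\lambda$ has an $(\varepsilon,C)$-approximation on $\Omega$ with*

$$\sum_Qd_Q^{\,n-1}\le C\varepsilon^{-1/(k-1)}\Big(\log\frac1\varepsilon\Big)^a.\tag{19}$$

*In addition, each piece satisfies*

$$\int_Q\|\nabla G_\lambda-\nabla G^Q\|\le C\varepsilon\,d_Q^{\,n-1}.\tag{20}$$

*Proof.* On a cube of side at most $\varepsilon$, a constant map satisfies eqs. (3) and (20). This settles $k=2$, so let $k\ge3$.

Call the numbers $2^{-i}d_\Omega$, $i\ge0$, dyadic lengths. Let $r_0$ be the largest dyadic length not exceeding $(\varepsilon/4)^{1/(k-1)}$. Let $r_{j+1}$ be the smallest dyadic length that is at least $r_j^k/\varepsilon$. With $\sigma_j=2r_j^{k-1}/\varepsilon$, we have

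$$\sigma_0\le\tfrac12,\qquad r_{j+1}\le\sigma_jr_j,\qquad \sigma_{j+1}\le\sigma_j^k.$$

Thus $\sigma_j\le2^{-k^j}$. Let $N$ be the first index with $r_N\le\varepsilon$. For small $\varepsilon$ we have $\varepsilon<r_0\le r_*$. Since $r_{N-1}>\varepsilon$,

$$N\le2+\log_k\log_2(1/\varepsilon),\qquad r_N\ge\varepsilon^{k-1}.\tag{21}$$

Generation 0 consists of all dyadic subcubes of $\Omega$ of side $r_0$. Let $Q_0$ belong to generation $j<N$. A dyadic subcube of $Q_0$ with side $d\in[r_{j+1},r_j]$ is called *good* if it satisfies the distance hypothesis of Lemma 2 for $Q_0$ and $d$, and *bad* otherwise. A bad cube lies within $3\sqrt n\,d$ of the corresponding set $Z$. By (S3), the number of bad cubes of side $d$ is at most

$$C_0(r_j/d)^{n-1},\qquad C_0=C_0(n,|J|,k)\ge2.\tag{22}$$

Take the maximal good subcubes as pieces, with $G^Q(x)=(x-\tilde p(x))/\lambda$. Since $r_j^k/d\le\varepsilon$, eq. (9) gives eqs. (3) and (20). The rest of $Q_0$ is covered by bad cubes of side $r_{j+1}$ that lie in no good cube. These go into generation $j+1$. The cubes of generation $N$ become pieces with constant maps.

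Let $\mathcal A_j$ be the sum of $r_j^{n-1}$ over generation $j$. Then $\mathcal A_0=d_\Omega^n/r_0$, and $\mathcal A_{j+1}\le C_0\mathcal A_j$ by eq. (22). A maximal good cube is either $Q_0$ or has a bad parent. By eq. (21), only $O(\log\frac1\varepsilon)$ side lengths occur. So the pieces selected in generation $j$ have area at most $C\mathcal A_j\log\frac1\varepsilon$, again by eq. (22). The total area is at most

$$C\,C_0^N\,r_0^{-1}\log(1/\varepsilon).$$

Now eq. (21) gives eq. (19) with $a=1+\log_kC_0$. ∎

The two theorems also determine the regularity of $\nabla G_\lambda$. Recall that, for $0<s<1$, an integrable map $V$ belongs to $W^{s,1}(\Omega)$ when $\iint_{\Omega\times\Omega}\|V(x)-V(y)\|\,\|x-y\|^{-n-s}\,dx\,dy<\infty$. The residual in the definition of semismoothness is

$$R(x,h)=G_\lambda(x+h)-G_\lambda(x)-\nabla G_\lambda(x+h)h.$$

Put

$$e_1(h)=\int_\Omega\|\nabla G_\lambda(x+h)-\nabla G_\lambda(x)\|\,dx,\qquad e_2(h)=\frac1{\|h\|}\int_\Omega\|R(x,h)\|\,dx.$$

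**Theorem 3.** *Let $k\ge2$, and let $t=\|h\|>0$ be sufficiently small.*

(a) *For all convex $C^k$ functions $f_i$, $i\in J$, and every cube $\Omega$, both $e_1(h)$ and $e_2(h)$ are $O(t^{s_k}(\log\frac1t)^a)$. Moreover, $\nabla G_\lambda\in W^{s,1}(\Omega)$ for $0<s<s_k$.*

(b) *For the functions of Theorem 1 and every cube $\Omega$ with $0$ in its interior, both $e_1(h)$ and $e_2(h)$ are at least $c\,t^{s_k}(\log\frac1t)^{-n-2}$, for some $c>0$. Moreover, $\nabla G_\lambda\notin W^{s,1}(\Omega)$ for $s_k<s<1$.*

*Proof.* Part (a) is trivial for $k=2$. For $k\ge3$, apply Theorem 2 with $\varepsilon=t$. In each piece $Q$, the points $x$ with $x+h\notin Q$ have volume at most $nt\,d_Q^{\,n-1}$, and the integrand of $e_1$ is bounded. On the other points, replace $\nabla G_\lambda$ by $\nabla G^Q$. By eqs. (20) and (3), they also contribute at most $Ct\,d_Q^{\,n-1}$. Summing and using eq. (19) gives the bound for $e_1$.

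For almost every $x$,

$$R(x,h)=\int_0^1\big(\nabla G_\lambda(x+\tau h)-\nabla G_\lambda(x+h)\big)h\,d\tau.$$

The bound for $e_1$ on a larger cube therefore gives the bound for $e_2$. Integrating $e_1(h)\|h\|^{-n-s}$ gives the Sobolev assertion.

For (b), we may shrink $\Omega$ to a cube centered at $0$. Integrating eq. (5) on a smaller concentric cube $\Omega'$ gives

$$\int_{\Omega'}\|\Delta_h^2G_\lambda\|\ge c\,t^{1+s_k}(\log\tfrac1t)^{-n-2}.$$

Almost everywhere,

$$\Delta_h^2G_\lambda(x)=\int_0^1\big(\nabla G_\lambda(x+\tau h)-\nabla G_\lambda(x+\tau h-h)\big)h\,d\tau=-R(x+h,-h)-R(x-h,h).$$

The first identity gives the lower bound for $e_1$. The second gives it for $e_2(h)+e_2(-h)$, and these two terms are equal because $G_\lambda$ is odd. Finally, the bound for $e_1$ on a smaller cube makes the integral defining $W^{s,1}(\Omega)$ diverge when $s>s_k$. ∎

**Remark 3.** If $k\ge3$ and CRCQ holds at $p_\lambda(x)$, the pieces constructed in ref. [1] are $C^2$, by the implicit function theorem. A continuous selection of finitely many $C^2$ functions is locally a difference of convex functions [12]. Hence $\nabla G_\lambda$ has bounded variation near $x$, and $e_1,e_2=O(t)$ on small cubes about $x$. In the worst case, dropping CRCQ thus costs exactly $1/(k-1)$ in the exponent.

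If the $f_i$ are strongly convex, the error after one Newton step for $G_\lambda(y)=G_\lambda(x)$, started at $x+h$, is comparable to $\|R(x,h)\|$. Averaged over $x\in\Omega$, its worst-case order is therefore $2-1/(k-1)$, up to logarithms.

**Remark 4.** For $C^\infty$ data, Theorem 3 gives $\nabla G_\lambda\in W^{s,1}_{\rm loc}$ for every $s<1$, but bounded variation can fail. Take $\omega(r)=e^{-1/r^2}$ in the proof of Theorem 1. The data are then $C^\infty$, and eq. (7) still holds. For every large odd $j$, the matrix $\nabla p$ has a jump of norm $1/2$ across the sphere of radius $2\rho_j$. The sum of the areas of these spheres diverges.

**Remark 5.** The exponents cannot be improved even under LICQ if the constants may depend only on the derivative bounds used above. In Theorem 1, replace $f_2$ by $f_2-\delta/\lambda$, where $\delta>0$ is a regular value of $u$. Then LICQ holds everywhere, the derivatives are unchanged, and $p$ moves by at most $\sqrt\delta$. For any fixed small $h$, eq. (5) persists with $16\lambda$ in place of $8\lambda$ once $\delta$ is small enough.

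**References**

1 Sun, D., Han, J., On a conjecture in Moreau-Yosida approximation of a nonsmooth convex function, *Chinese Science Bulletin*, 1997, 42: 1423.

2 Rockafellar, R. T., Monotone operators and the proximal point algorithm, *SIAM J. Control and Optimization*, 1976, 14: 877.

3 Mifflin, R., Qi, L., Sun, D., Properties of the Moreau-Yosida regularization of a piecewise $C^2$ convex function, *Mathematical Programming*, 1999, 84: 269.

4 Meng, F., Zhao, G., On second-order properties of the Moreau-Yosida regularization for constrained nonsmooth convex programs, *Numerical Functional Analysis and Optimization*, 2004, 25: 515.

5 Bolte, J., Daniilidis, A., Lewis, A. S., Tame functions are semismooth, *Mathematical Programming*, 2009, 117: 5.

6 Poliquin, R. A., Rockafellar, R. T., Generalized Hessian properties of regularized nonsmooth functions, *SIAM J. Optimization*, 1996, 6: 1121.

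7 Yomdin, Y., The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen*, 1983, 264: 495.

8 Bochnak, J., Coste, M., Roy, M.-F., *Real Algebraic Geometry*, Berlin: Springer, 1998.

9 Wongkew, R., Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Mathematics*, 1993, 159: 177.

10 Basu, S., Lerario, A., Hausdorff approximations and volume of tubes of singular algebraic sets, arXiv:2104.05053.

11 Kurdyka, K., Pawłucki, W., Subanalytic version of Whitney's extension theorem, *Studia Mathematica*, 1997, 124: 269.

12 Veselý, L., Zajíček, L., Delta-convex mappings between Banach spaces and applications, *Dissertationes Mathematicae*, 1989, 289: 1.
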